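# When Does Free Discontinuity Regression Find No Discontinuity?

Claude

*Autonomous unpublished manuscript*

### With an Application to the Control of False Jumps

**Abstract.** Free Discontinuity Regression estimates the jumps of a regression surface by minimizing a convex relaxation of the Mumford–Shah functional. We ask for which surfaces it returns the ordinary smoothing fit, and hence no jump. On a bounded convex domain with a continuous log-concave design density bounded away from zero, this happens above a critical jump penalty whose square root is a seminorm of the surface. The critical penalty stays bounded over all fidelity weights if and only if the surface is Hölder continuous with exponent 1/2, and our upper bound does not depend on the dimension. For Lipschitz surfaces on boxes with uniform design, we prove that the one-dimensional gradient limit of Blake and Zisserman is exact in the plane, that it fails in every dimension $d\ge15$, and that the largest safe slope decays like $d^{-1/4}$. With binned data and sub-Gaussian noise, these bounds give a tuning constraint that controls the probability of any false discontinuity.

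**Keywords:** calibration, false discovery, free discontinuity problem, gradient limit, Mumford–Shah functional, nonparametric regression.

**JEL Codes:** C12, C14, C21

## 1 Introduction

A method that searches for discontinuities at unknown locations can also find them where there are none. A steep or rough but continuous change in economic activity may come back as a sharp boundary, and the researcher will then look for the policy that caused it. To interpret an estimated boundary, one needs to know which surfaces the method leaves intact.

This article studies that question for the Free Discontinuity Regression (FDR) estimator of Gunsilius and Van Dijcke (2024). FDR minimizes a convex relaxation of the functional of Mumford and Shah (1989), with a weight $\lambda$ on the fit and a penalty $\nu$ on the area of the discontinuity set. Its identification theorem concerns convergence of the estimated graph as $\lambda\to\infty$. Such convergence is compatible with many small false jumps, so it does not say what is reported at given $(\lambda,\nu)$.

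We study the *critical penalty* $\nu^*(f,\lambda)$, above which FDR returns the ordinary smoothing fit to the surface $f$. Our first two results hold on bounded convex domains with a continuous log-concave design density $f_X$ bounded away from zero. First, $\sqrt{\nu^*}$ is a seminorm in $f$, so signal and noise can be analyzed separately. Second, $\sup_\lambda\nu^*(f,\lambda)$ is finite exactly when $f$ is Hölder continuous with exponent $1/2$. In every dimension, FDR finds no jump at any $\lambda$ if
$$\sup_{x\ne y}\frac{|f(x)-f(y)|^2}{|x-y|}<\frac{\nu}{(4\log2)\sup f_X}.$$

Third, we consider surfaces with Lipschitz constant $g$ on a box with $f_X\equiv1$. In the plane, which is the case of geographic applications, no jump appears if $\nu>2g^2/\sqrt\lambda$. The constant 2 is asymptotically exact for every Lipschitz surface. The same rule is false in every dimension $d\ge15$, and the correct constant grows like $\sqrt d$. Even a linear function on the unit cube exhibits this growth.

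The closest earlier work concerns the Mumford–Shah functional itself. Blake and Zisserman (1987) computed when it pays to break a one-dimensional step of height $h$ or ramp of slope $g$. In our notation, their *contrast threshold* is $\nu=h^2\sqrt\lambda/2$ and their *gradient limit* is $\nu=2g^2/\sqrt\lambda$. These calculations bound the worst-case critical penalty from below. An upper bound must exclude every discontinuity set for every surface in the class.

Alberti et al. (2003, Section 5) used calibrations for this purpose. They showed that the smoothing fit is optimal if the oscillation of $f$ times the largest slope of the fit is at most $\nu$, or if $f$ is smooth and $\lambda$ is large. Our sup-norm bound is their argument, and our Lipschitz calibration generalizes it. Morini (2002) treated piecewise Lipschitz data with a smooth jump set, for $\lambda$ above an unspecified constant. To our knowledge, the Hölder characterization, the planar constant and its failure in high dimensions are new even for the original functional. Bounds for that functional would not automatically transfer to FDR, because the convex lifting is not tight in general (Carioni and Patrini, 2026).

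The exponent $1/2$ is the natural scaling exponent of the functional and also governs crack initiation (Chambolle et al., 2008). For convex penalties, it is familiar that a dual norm determines when the fit is trivial (Meyer, 2001), and this can be used for tuning (Giacobino et al., 2017). Our seminorm plays that role for the jump penalty.

## 2 Free Discontinuity Regression and Its Critical Penalty

This section recalls the estimator and defines the critical penalty. Notation is collected in Appendix A.

### 2.1 Regression framework

The observations satisfy $Y_i=f(X_i)+\varepsilon_i$ with $\mathbb E[\varepsilon_i\mid X_i]=0$, where $X_i$ has density $f_X$ on $\mathcal X\subset\mathbb R^d$. We maintain the following assumption throughout.

**Assumption 1.** *The set $\mathcal X$ is bounded, open and convex. The function $f_X$ is log-concave and continuous on $\overline{\mathcal X}$, with $0<\underline k\le f_X\le\bar k$. The function $f$ is bounded and measurable.*

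We never use that $f_X$ integrates to one. For the exact constants we specialize to a rectangular domain and the uniform weight that Gunsilius and Van Dijcke (2024) use in their application.

**Assumption 2.** *The set $\mathcal X$ is a box centered at the origin, and $f_X\equiv1$.*

### 2.2 The functional and its convexification

The weighted Mumford–Shah functional is
$$E(y)=\int_{\mathcal X}\big[\lambda(y-f)^2+|\nabla y|^2\big]f_X\,dx+\nu\,\mathcal H^{d-1}(S_y),\qquad y\in SBV(\mathcal X).\tag{1}$$
Its minimizer over $H^1(\mathcal X)$ is the *smoothing fit* $u_\lambda$. This function is Lipschitz and depends linearly on $f$. Neither $u_\lambda$ nor $E(u_\lambda)$ depends on $\nu$.

Let $C$ be the set of measurable $v:\mathcal X\times\mathbb R\to[0,1]$ that are nonincreasing in $t$ and, for some $T$, equal 1 when $t<-T$ and 0 when $t>T$. Each $v(x,\cdot)$ is the survival function of a probability measure $\mu_x$. The convexified energy (Alberti et al., 2003; Pock et al., 2009) is
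$$\mathcal E(v)=\sup_\Phi\int_{\mathcal X}\!\int\Big[\lambda f_X(t-f)^2-\operatorname{div}_x\Phi-\frac{|\partial_t\Phi|^2}{4f_X}\Big]d\mu_x(t)\,dx.\tag{2}$$
The supremum runs over smooth $\mathbb R^d$-valued fields $\Phi(x,t)$ that vanish for $x$ outside a compact subset of $\mathcal X$ and satisfy $|\Phi(x,t)-\Phi(x,t')|\le\nu$.

Minimizing (2) is problem (4) of Gunsilius and Van Dijcke (2024), written with $p^x=\partial_t\Phi$ and with their first constraint binding. We keep $t$ in an arbitrary bounded range and do not require $v\in SBV$. The FDR estimator is the 0.5-level set of a minimizer.

Write $\mathbb 1_y$ for the indicator of the subgraph of $y$. The chain rule gives $\mathcal E(\mathbb 1_y)\le E(y)$ for bounded $y\in SBV$, as in Alberti et al. (2003, Lemma 3.2).

**Definition 1.** *The critical penalties of FDR and of the Mumford–Shah functional are*
$$\nu^*(f,\lambda)=\inf\Big\{\nu>0:\inf_C\mathcal E\ge E(u_\lambda)\Big\},\qquad \nu_{\rm MS}(f,\lambda)=\inf\Big\{\nu>0:\inf_{SBV}E\ge E(u_\lambda)\Big\}.$$

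Both energies are nondecreasing in $\nu$. Since truncating $y$ at $\pm\|f\|_\infty$ does not increase $E$, we have $\nu_{\rm MS}\le\nu^*$. If $\nu<\nu_{\rm MS}$, every minimizer of (1) has a discontinuity set of positive measure.

## 3 Properties of the Critical Penalty

We state the results here and prove them in Appendix B.

### 3.1 The Critical Penalty Is a Squared Seminorm

**Theorem 1.** *Let Assumption 1 hold and fix $\lambda>0$.*

*(i) The map $f\mapsto\sqrt{\nu^*(f,\lambda)}$ is a seminorm on $L^\infty(\mathcal X)$, and $\nu^*(f,\lambda)\le2\bar k\sqrt\lambda\,\|f\|_\infty^2$.*

*(ii) If $\nu>\nu^*$, then every $v\in C$ satisfies*
$$\mathcal E(v)\ge E(u_\lambda)+\Big(1-\frac{\nu^*}\nu\Big)\lambda\int_{\mathcal X}\!\int(t-u_\lambda(x))^2\,d\mu_x(t)\,f_X\,dx.\tag{3}$$
*Thus $\mathbb 1_{u_\lambda}$ is the unique minimizer of (2), and the FDR estimator has no discontinuity.*

*(iii) If $0<\nu<\nu^*$, then $\mathbb 1_{u_\lambda}$ is not a minimizer of (2).*

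The surfaces on which FDR returns the smoothing fit therefore form a symmetric convex set, although the estimator is nonlinear. Below the critical penalty, a solution of (2) need not be an indicator function, and we make no claim about its 0.5-level set.

### 3.2 A Characterization of Hölder Continuity

Let $\omega_f(r)$ be the essential supremum of $|f(x)-f(y)|$ over $|x-y|\le r$. Define the possibly infinite quantities
$$[f]=\sup_{r>0}\frac{\omega_f(r)}{\sqrt r},\qquad[f]_0=\limsup_{r\downarrow0}\frac{\omega_f(r)}{\sqrt r}.$$

**Theorem 2.** *Let Assumption 1 hold. There is a universal constant $c>0$ such that*
$$\frac{c\,\underline k}d\,[f]^2\le\sup_{\lambda>0}\nu_{\rm MS}(f,\lambda)\le\sup_{\lambda>0}\nu^*(f,\lambda)\le(4\log2)\,\bar k\,[f]^2,\tag{4}$$
$$\frac{c\,\underline k}d\,[f]_0^2\le\limsup_{\lambda\to\infty}\nu_{\rm MS}(f,\lambda)\le\limsup_{\lambda\to\infty}\nu^*(f,\lambda)\le5\,\bar k\,[f]_0^2.\tag{5}$$
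*In no dimension can $4\log2$ be replaced by a number smaller than $\pi/4$.*

By (5), FDR returns the smoothing fit for every fixed $\nu>0$ and all large $\lambda$ if and only if $\omega_f(r)=o(\sqrt r)$. The Cantor function satisfies this condition, although its derivative is singular.

On the other side, $[f]_0=\infty$ for almost every Brownian path. The same holds for $|x|^{1/4}$ near the origin of the plane, which is continuous and has finite Dirichlet energy. For these surfaces and any $\nu$, the minimizers of (1) jump along a sequence $\lambda\to\infty$.

### 3.3 The Gradient Limit in the Plane

For Lipschitz surfaces the critical penalty tends to zero, and the following bound identifies its size.

**Proposition 1.** *Let Assumption 1 hold and let $\operatorname{Lip}(f)\le g$. Then*
$$\nu^*(f,\lambda)\le\Big\|f_X\,|\nabla u_\lambda|\sqrt{4g^2/\lambda+(u_\lambda-f)^2}\Big\|_\infty.\tag{6}$$

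Without the residual $u_\lambda-f$, this would give the gradient limit. In the plane, a nonzero residual forces the slope of the fit below $g$ by enough to compensate.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $d\le2$, and put $r=2/\sqrt\lambda$.*

*(i) Suppose $|f(x)-f(y)|\le\omega(|x-y|)$, where $\omega:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\omega(0)>0$ allowed. Then*
$$\nu^*(f,\lambda)\le\frac{\omega(r)^2}r.\tag{7}$$
*In particular, $\nu^*\le2\operatorname{Lip}(f)^2/\sqrt\lambda$ and $\nu^*\le[f]^2$.*

*(ii) For every Lipschitz $f$,*
$$\lim_{\lambda\to\infty}\sqrt\lambda\,\nu^*(f,\lambda)=\lim_{\lambda\to\infty}\sqrt\lambda\,\nu_{\rm MS}(f,\lambda)=2\operatorname{Lip}(f)^2.$$

*(iii) The function $f=\frac h2\operatorname{sign}(x_1)+gx_1$ has modulus $\omega(s)=h+gs$ and satisfies $\nu_{\rm MS}\ge(1-o(1))\,\omega(r)^2/r$ as $\lambda\to\infty$, uniformly in $h,g\ge0$.*

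Formula (7) contains both thresholds of Blake and Zisserman. In the plane, no curved, branching or scattered discontinuity set, and no fractional solution of (2), improves on a straight cut through a step or ramp.

### 3.4 Failure of the Gradient Limit in High Dimensions

Define
$$\kappa_d=\sup\frac{\sqrt\lambda\,\nu^*(f,\lambda)}{2\operatorname{Lip}(f)^2},$$
where the supremum is over all boxes in $\mathbb R^d$ with $f_X\equiv1$, all $\lambda>0$ and all nonconstant Lipschitz $f$. Theorem 3 says that $\kappa_1=\kappa_2=1$.

**Theorem 4.** *For every $d$,*
$$\max\Big\{1,\frac{\sqrt d}{2e^2}\Big\}\le\kappa_d\le\sqrt{1+\frac d2},$$
*and $\kappa_d>1$ for all $d\ge15$. The lower bounds also hold with $\nu_{\rm MS}$ in place of $\nu^*$. The bound of order $\sqrt d$ comes from a linear function on a cube, and the strict inequality comes from $f(x)=|x|$.*

At fixed $(\lambda,\nu)$, the largest slope that is safe for all Lipschitz surfaces and all boxes is thus of order $d^{-1/4}$. For the linear function, it pays to cut off a corner of the cube. For the cone, it pays to cut along a sphere.

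## 4 Application: Controlling False Jumps in Finite Samples

Let $\mathcal X$ be a unit cube divided into $N^d$ equal cubic cells. Let $\hat f$ equal the mean of the $Y_i$ in each cell, and apply (2) to $\hat f$ with uniform weight. We analyze this problem itself, not its finite-difference approximation.

Condition on the design. Suppose that every cell contains at least $m\ge1$ observations, and that the errors are independent with $\mathbb E e^{\theta\varepsilon_i}\le e^{\theta^2\sigma^2/2}$ for all $\theta$. Given $g\ge0$ and $\alpha\in(0,1)$, consider the constraint
$$\nu>2\sqrt\lambda\Big(\delta+g\sqrt{\kappa_d/\lambda}\Big)^2,\qquad\delta=\frac{g\sqrt d}N+\sigma\sqrt{\frac{2\log(2N^d/\alpha)}m}.\tag{8}$$

**Corollary 1.** *There is a constant $C_d$ such that, with probability at least $1-\alpha$, the following statements hold simultaneously for all $(\lambda,\nu)$ satisfying (8).*

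*(i) If $\operatorname{Lip}(f)\le g$, then the FDR estimator is unique and has no discontinuity.*

*(ii) Suppose $f=f_0+h1_A$ with $\operatorname{Lip}(f_0)\le g$. Suppose also that $\mathcal X$ contains a cube $Q$ of side $2/\sqrt\lambda$, in any orientation, such that $A\cap Q$ is one half of $Q$, cut parallel to a face. If $N\ge C_d\sqrt\lambda$ and $|h|\ge C_d\sqrt\nu\,\lambda^{-1/4}$, then $\nu<\nu_{\rm MS}(\hat f,\lambda)$. Hence the smoothing fit solves neither (1) nor (2).*

Because the statements are simultaneous, the parameters can be chosen from the data. For example, one can minimize Stein's risk estimate subject to (8).

The corollary also gives a level-$\alpha$ test of the Lipschitz null: reject when the smoothing fit does not solve (2). Fix $g,\sigma>0$ and $\alpha$. Take $N\asymp\sqrt\lambda\asymp(n/\log n)^{1/(d+2)}$ with $N\ge C_d\sqrt\lambda$, suppose $m\asymp n/N^d$, and set $\nu$ to twice the bound in (8). The test then detects the jumps in (ii) once they exceed a constant times $(\log n/n)^{1/(d+2)}$.

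## 5 Conclusion

Under Assumption 1, a seminorm decides whether FDR returns the smoothing fit. The supremum of this seminorm over fidelity weights is equivalent to the Hölder seminorm of exponent $1/2$. On boxes with uniform weight, the one-dimensional gradient limit is exact in the plane and false in high dimensions.

Two constants remain undetermined. We do not know whether $\kappa_d=1$ for $3\le d\le14$. The best upper constant in (4) lies between $\pi/4$ and $4\log2$, and between $\pi/4$ and 1 on rectangles with uniform weight.

## A Notation and Definitions

For $y\in SBV(\mathcal X)$, $\nabla y$ is the approximate gradient and $S_y$ is the discontinuity set (Ambrosio et al., 2000). We write $\operatorname{Lip}$ for the Lipschitz constant and $\operatorname{osc}$ for the essential supremum minus the essential infimum.

**The smoothing operator.** Let $P_t$ be the semigroup generated by $f_X^{-1}\operatorname{div}(f_X\nabla\,\cdot\,)$ with Neumann boundary conditions. Then $u_\lambda=R_\lambda f$, where $R_\lambda=\int_0^\infty\lambda e^{-\lambda t}P_t\,dt$. The operator $R_\lambda$ preserves positivity and constants, and $R_\lambda f\to f$ in $L^2$ as $\lambda\to\infty$.

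A closed convex set with a log-concave weight is an $\mathrm{RCD}(0,\infty)$ space (Ambrosio et al., 2014). On such spaces,
$$\operatorname{Lip}(P_ty)\le\operatorname{Lip}(y),\qquad\operatorname{Lip}(P_ty)\le(\pi t)^{-1/2}\|y\|_\infty.$$
The first bound is in Ambrosio et al. (2014, Section 6). The second goes back to Bakry and Ledoux (1996) and is proved in this generality by De Ponti and Mondino (2021, Section 3). Integrating in $t$ gives
$$\operatorname{Lip}(R_\lambda y)\le\operatorname{Lip}(y),\qquad\operatorname{Lip}(R_\lambda y)\le\tfrac12\sqrt\lambda\,\operatorname{osc}y.\tag{9}$$

**Scaling.** Dilating the domain by $\sqrt\lambda$, with weight $f_X(\cdot/\sqrt\lambda)$, gives
$$\nu^*(f,\lambda)=\sqrt\lambda\;\nu^*\big(f(\cdot/\sqrt\lambda),1\big),\tag{10}$$
and likewise for $\nu_{\rm MS}$.

**Boxes.** Under Assumption 2, extend $f$ to $\mathbb R^d$ by repeated even reflection. This preserves its Lipschitz constant, and
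$$R_1f(x)=\mathbb E f(x+W),\qquad W=\sqrt{2\tau}\,Z,\tag{11}$$
where $\tau$ is standard exponential and $Z$ is an independent standard normal vector. In particular, $\mathbb E|W|^2=2d$. The density of $W$ and its gradient are integrable and decay exponentially.

## B Proofs

By (10), we take $\lambda=1$ unless $\lambda$ is displayed. We abbreviate $w=f_X$, $R=R_1$, $u=Rf$ and $a=u-f$.

### B.1 Proof of Theorem 1

The idea is to measure the lifted variable from the smoothing fit, $s=t-u(x)$. In this coordinate, the calibration inequality is jointly convex in the field and the data.

For a vector field $V$ on $\mathcal X$, let $\operatorname{div}_wV=w^{-1}\operatorname{div}(wV)$. Here $wV$ is extended by zero and the divergence is distributional on $\mathbb R^d$. The weak Neumann equation reads $\operatorname{div}_w\nabla Ry=Ry-y$.

Call a measurable field $\Psi(x,s)$ *admissible* if it is locally Lipschitz in $s$ and if $\Psi$, $\partial_s\Psi$ and $\operatorname{div}_w\Psi$ are bounded functions on bounded ranges of $s$. Its *width* is
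$$\operatorname*{ess\,sup}_x\ \sup_{s,s'}\ 2w(x)\,|\Psi(x,s)-\Psi(x,s')|,$$
and its *defect* is
$$D_f\Psi=2\operatorname{div}_w\Psi+|\partial_s\Psi-\nabla u|^2-2as-s^2.\tag{12}$$

Set $\Phi(x,t)=2w(x)\Psi(x,t-u(x))$. Since $u$ is Lipschitz, substituting $t=s+u(x)$ in a test function gives $\operatorname{div}_x\Phi=2w(\operatorname{div}_w\Psi-\nabla u\cdot\partial_s\Psi)$. Therefore
$$w(t-f)^2-\operatorname{div}_x\Phi-\frac{|\partial_t\Phi|^2}{4w}=w\big(a^2+|\nabla u|^2\big)-w\,D_f\Psi.\tag{13}$$
The first term on the right integrates to $E(u)$.

**Lemma 1.** *Let $\Psi$ be admissible with width at most $\nu$. Suppose $D_f\Psi\le\eta(x)+\gamma s^2$ almost everywhere on $\{|s|<T\}$, where $\eta\in L^1(\mathcal X)$ and $\gamma\in\mathbb R$. If $v\in C$ and each $\mu_x$ is supported in $\{|t-u(x)|\le T-1\}$, then*
$$\mathcal E(v)\ge E(u)-\int\eta w\,dx-\gamma\iint(t-u)^2\,d\mu_x\,w\,dx.$$

*Proof.* Assume $0\in\mathcal X$. Extend $u$ to a Lipschitz function on $\mathbb R^d$, extend $w$ to a positive continuous function, and extend $\Phi$ by zero. By (13), almost everywhere on $\{|t-u|<T\}$,
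$$\operatorname{div}_x\Phi+\frac{|\partial_t\Phi|^2}{4w}\le H:=1_{\mathcal X}\,w\big[(t-f)^2-a^2-|\nabla u|^2+\eta+\gamma(t-u)^2\big].$$

For a function $G$, let $G_\epsilon(x,t)$ be its mollification in $(x,t)$ at radius $\epsilon^2$, evaluated at $((1+\epsilon)x,t)$. Since $\mathcal X$ is convex, $\Phi_\epsilon$ is a test field for (2) when $\epsilon$ is small. So is $c_\epsilon\Phi_\epsilon$, where $c_\epsilon=\min\{1,\inf_{\mathcal X}w/w_\epsilon\}\to1$.

We have $\operatorname{div}_x\Phi_\epsilon=(1+\epsilon)(\operatorname{div}_x\Phi)_\epsilon$. Cauchy–Schwarz gives $|\partial_t\Phi_\epsilon|^2/w_\epsilon\le(|\partial_t\Phi|^2/w)_\epsilon$. Hence, for small $\epsilon$, $x\in\mathcal X$ and $|t-u(x)|\le T-1$,
$$\operatorname{div}_x(c_\epsilon\Phi_\epsilon)+\frac{|\partial_t(c_\epsilon\Phi_\epsilon)|^2}{4w}\le c_\epsilon(1+\epsilon)H_\epsilon.$$
The function $H_\epsilon$ is a quadratic polynomial in $t$ whose coefficients converge in $L^1$ to those of $H$. Insert $c_\epsilon\Phi_\epsilon$ in (2) and let $\epsilon\to0$. □

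Let $\mathcal N_\nu$ be the set of $f\in L^\infty$ for which $\inf_C\mathcal E\ge E(Rf)$ at penalty $\nu$.

**Lemma 2.** *We have $f\in\mathcal N_\nu$ if and only if, for all $T,\epsilon>0$, there are an admissible $\Psi$ of width at most $\nu$ and an $\eta\in L^1$ such that $D_f\Psi\le\eta$ on $\{|s|<T\}$ and $\int\eta w\le\epsilon$.*

*Proof.* Sufficiency follows from Lemma 1. For necessity, let $I=[-T-\|u\|_\infty,T+\|u\|_\infty]$. The families $(\mu_x)$ of probability measures on $I$ form a convex, weak\*-compact subset of the dual of $L^1(\mathcal X;C(I))$. The integral in (2) is continuous and affine in $\mu$ and concave in $\Phi$. The minimax theorem (Fan, 1953) therefore allows us to exchange $\min_\mu$ and $\sup_\Phi$.

For fixed $\Phi$, minimizing over $\mu$ amounts to minimizing over $t$ at each $x$. So some test field satisfies
$$\int_{\mathcal X}\min_{t\in I}\Big[w(t-f)^2-\operatorname{div}_x\Phi-\frac{|\partial_t\Phi|^2}{4w}\Big]dx\ge E(u)-\epsilon.$$
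Take $\Psi(x,s)=\Phi(x,s+u(x))/(2w(x))$ and $\eta(x)=\max_{t\in I}D_f\Psi(x,t-u(x))$, and apply (13). □

**Lemma 3.** *Let $b_+$ and $b_-$ be Lipschitz functions on $\mathcal X$ with positive infimum. Suppose that, almost everywhere and for both signs,*
$$b_\pm\pm a\ge0,\qquad|\nabla u|^2\pm\nabla b_\pm\cdot\nabla u\le b_\pm(b_\pm\pm a).\tag{14}$$
*Then $\nu^*(f,1)\le\|w(b_++b_-)\nabla u\|_\infty$.*

*Proof.* Write $b=b_+$. For $s\ge0$, set
$$\Psi=\Big(s-\frac{s^2}{2b}\Big)\nabla u\quad\text{if }s\le b,\qquad\Psi=\frac b2\,\nabla u\quad\text{if }s\ge b.$$
For $0\le s\le b$, the identity $\operatorname{div}_w\nabla u=a$ gives
$$D_f\Psi=\frac{s^2}{b^2}\Big[|\nabla u|^2+\nabla b\cdot\nabla u-b(b+a)\Big]\le0.$$
The defect is continuous at $s=b$. For $s>b$, its derivative in $s$ is $-2(a+s)\le0$, so it remains nonpositive.

For $s<0$, use the same construction for $-f$ and $b_-$, evaluated at $-s$. This substitution leaves (12) unchanged. The resulting field is admissible, and its values lie on the segment from $-\frac12b_-\nabla u$ to $\frac12b_+\nabla u$. Lemma 1 completes the proof. □

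*Proof of Theorem 1.* (i) For $M>\|f\|_\infty$, the functions $b_\pm=M\mp u$ satisfy (14). This is the choice of Alberti et al. (2003). By (9) we obtain $\nu^*\le2\bar kM\|f\|_\infty$, and we let $M\downarrow\|f\|_\infty$.

Since $a$ and $\nabla u$ are linear in $f$, the defect (12) is jointly convex in $(f,\Psi)$. The width is convex in $\Psi$. By Lemma 2, $\mathcal N_\nu$ is convex.

For $c\ne0$, the field $c^2\Psi(x,s/c)$ has $c^2$ times the width of $\Psi$. Its defect for $cf$ is $c^2(D_f\Psi)(x,s/c)$. Hence $\mathcal N_{c^2\nu}=c\,\mathcal N_\nu$. It follows that $\sqrt{\nu^*}$ is the Minkowski functional of the symmetric, convex, absorbing set $\mathcal N_1$, and so is a seminorm.

(ii) Choose $\theta\in(\nu^*/\nu,1)$, and take $\Psi$ from Lemma 2 with width at most $\theta\nu$. The field $\tilde\Psi(x,s)=\theta^{-1}\Psi(x,\theta s)$ has width at most $\nu$, and
$$D_f\tilde\Psi(x,s)\le\theta^{-1}(D_f\Psi)(x,\theta s)-(1-\theta)s^2.$$
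Apply Lemma 1 with $T$ large. Letting $\epsilon\to0$ and then $\theta\downarrow\nu^*/\nu$ proves (3). Uniqueness follows because $\mathcal E(\mathbb 1_u)\le E(u)$.

(iii) The field $\max\{-\epsilon,\min\{s,\epsilon\}\}\nabla u$ has width at most $\nu$ for small $\epsilon$. Its defect is at most $\gamma s^2$ for some finite $\gamma$. Lemma 1 gives $\mathcal E(\mathbb 1_u)\ge E(u)$, whereas $\inf_C\mathcal E<E(u)$ when $\nu<\nu^*$. □

### B.2 Proof of Proposition 1

By homogeneity, take $g=1$. Set
$$b_\pm=\sqrt{1+a^2/4}\mp a/2.$$
These functions are Lipschitz, with $b_\pm\pm a=b_\mp>0$ and $b_+b_-=1$. Moreover, $\pm\nabla b_\pm=-\theta_\pm\nabla a$, where $\theta_\pm=b_\pm/(b_++b_-)\in(0,1)$. Since $|\nabla u|\le1$ by (9),
$$|\nabla u|^2\pm\nabla b_\pm\cdot\nabla u=(1-\theta_\pm)|\nabla u|^2+\theta_\pm\nabla f\cdot\nabla u\le1.$$
Thus (14) holds, and Lemma 3 applies with $b_++b_-=\sqrt{4+a^2}$. □

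### B.3 Proof of Theorem 2

We first record the source of all our lower bounds. Let $z\in SBV$ be bounded, with $\nabla z\in L^2$ and $0<\mathcal H^{d-1}(S_z)<\infty$. Minimizing $E(u+\theta z)$ over $\theta$ gives
$$\nu_{\rm MS}(f,1)\ge\frac{\Lambda(z)^2}{\|z\|^2\,\mathcal H^{d-1}(S_z)},\tag{15}$$
where
$$\Lambda(z)=\int(az+\nabla u\cdot\nabla z)\,w,\qquad\|z\|^2=\int(z^2+|\nabla z|^2)\,w.$$

When $w=1$ and $Q=(-T,T)\times Q'\subset\mathcal X$ is a box, put
$$z_Q=1_Q\operatorname{sign}(x_1)\frac{\cosh(T-|x_1|)}{\cosh T}.$$
The approximate gradient of $z_Q$ has distributional divergence $z_Q$. Integration by parts and direct calculation give
$$\Lambda(z_Q)=-\int fz_Q,\qquad\|z_Q\|^2=2|Q'|\tanh T.\tag{16}$$

**Upper bound in (4).** Take $[f]=1$. The calibration uses the Lipschitz envelope (McShane, 1934) of a different multiple of $f$ at each height. Define
$$M_s(x)=\sup_{y\in\mathcal X}\Big\{s\big(f(x)-f(y)\big)-\tfrac12|x-y|\Big\}.$$
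Then $0\le M_s\le\sup_{r\ge0}(|s|\sqrt r-r/2)=s^2/2$. Convexity in $s$ gives $M_{s/2}\le M_s$. The function $sf-M_s=\inf_y\{sf(y)+\frac12|\cdot-y|\}$ is $\frac12$-Lipschitz.

Average over heights by setting
$$G_s=2\int_{1/2}^1M_{\theta s}\,\frac{d\theta}\theta,\qquad F_s=sf-G_s=2\int_{1/2}^1(\theta sf-M_{\theta s})\,\frac{d\theta}\theta.$$
For $s\ne0$, a change of variables gives $\partial_sG_s=2(M_s-M_{s/2})/s$. Consequently,
$$\operatorname{Lip}(F_s)\le\log2,\qquad0\le G_s\le\tfrac38s^2,\qquad0\le\frac{\partial_sG_s}s\le1.$$

The map $s\mapsto F_s$ is continuously differentiable into $L^\infty$, so $\Psi(\cdot,s)=\nabla RF_s$ is admissible by (9). The first bound in (9) shows that its width is at most $4\bar k\log2$. The second bound and $RG_s\ge0$ give
$$D_f\Psi=2(G_s-RG_s)+|\nabla R\,\partial_sG_s|^2-s^2\le\tfrac34s^2+\tfrac14s^2-s^2=0.$$
Lemma 1 gives $\nu^*(f,1)\le4\bar k\log2$. By (10), the bound $(4\log2)\bar k[f]^2$ is invariant under rescaling, so it holds for every $\lambda$.

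**Upper bound in (5).** Let $L>[f]_0$. For large $g$, the envelope $f_0=\inf_y\{f(y)+g|\cdot-y|\}$ satisfies
$$0\le f-f_0\le\sup_{r>0}\big(\omega_f(r)-gr\big)\le\frac{L^2}{4g}.$$
If $g\sqrt r\le L/4$ and $g$ is large, then $\omega_{f-f_0}(r)\le L\sqrt r+gr\le\frac54L\sqrt r$. For the remaining $r$, we have $\omega_{f-f_0}(r)\le L^2/(4g)\le L\sqrt r$. Thus $[f-f_0]\le\frac54L$.

The functions $R_\lambda f_0$ are $g$-Lipschitz and converge to $f_0$ in $L^2$, hence uniformly. By (6), $\nu^*(f_0,\lambda)\to0$. The seminorm property and (4) now give
$$\limsup_{\lambda\to\infty}\nu^*(f,\lambda)\le\tfrac{25}{16}(4\log2)\,\bar kL^2\le5\bar kL^2.$$

**Lower bounds.** Suppose $\nu_{\rm MS}(f,\lambda)\le\nu$ for all $\lambda\ge\lambda_0$, and put $\beta=\sqrt{d\nu/\underline k}$. For $x\in\mathcal X$, let $U=B_\rho(x)\cap\mathcal X$. By convexity, $U$ contains the cone from $x$ over $\partial B_\rho(x)\cap\mathcal X$. That surface therefore has area at most $d|U|/\rho$. Comparing $u_\lambda$ with $u_\lambda+\theta1_U$ and optimizing $\theta$ yields
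$$\Big|\frac{\int_U(u_\lambda-f)\,w}{\int_Uw}\Big|\le\frac\beta{\sqrt{\lambda\rho}}.\tag{17}$$

We upgrade (17) to a uniform bound. Fix $\lambda\ge\lambda_0$ and write
$$A=\|f-u_\lambda\|_\infty,\qquad\lambda_j=16^j\lambda,\qquad z_j=u_{\lambda_{j+1}}-u_{\lambda_j}.$$
The resolvent identity reads
$$u_{\lambda'}-u_\lambda=(1-\lambda/\lambda')\,R_{\lambda'}(f-u_\lambda).\tag{18}$$
It gives $\|f-u_{\lambda_j}\|_\infty\le2A$. Applied between $\lambda_j$ and $\lambda_{j+1}$, together with (9), it gives $\operatorname{Lip}(z_j)\le8A\sqrt{\lambda_j}$.

Use (17) at $\lambda_j$ and $\lambda_{j+1}$ with $\rho=2^{-j-5}\lambda_j^{-1/2}$. Comparing $z_j(x)$ with its weighted mean over $U$ gives
$$\|z_j\|_\infty\le2\sqrt{32}\,\beta\lambda^{-1/4}2^{-j/2}+2^{-j}A/4.$$
Since $f-u_\lambda=\sum_{j\ge0}z_j$ in $L^2$, summing gives $A\le40\beta\lambda^{-1/4}+A/2$. Hence
$$\|f-u_\lambda\|_\infty\le80\beta\lambda^{-1/4}\qquad(\lambda\ge\lambda_0).\tag{19}$$

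The rest is the usual passage from resolvent estimates to Hölder continuity (cf. Lunardi, 1995). Now take $\lambda_j=16^j\lambda_0$. By (9), (18) and (19), $\operatorname{Lip}(z_j)\le320\beta\lambda_j^{1/4}$. Therefore
$$\operatorname{Lip}(u_{\lambda_j})\le\sqrt{\lambda_0}\,\|f\|_\infty+320\beta\lambda_j^{1/4}.$$
Given $r\le\lambda_0^{-1/2}$, choose $j$ with $\lambda_j^{-1/2}\le r<4\lambda_j^{-1/2}$. Then
$$\omega_f(r)\le2\|f-u_{\lambda_j}\|_\infty+r\operatorname{Lip}(u_{\lambda_j})\le800\beta\sqrt r+r\sqrt{\lambda_0}\,\|f\|_\infty.$$
Dividing by $\sqrt r$ and letting $r\to0$ proves the lower bound in (5). Letting $\lambda_0\to0$ at fixed $r$ proves the one in (4).

**The constant $\pi/4$.** Under Assumption 2, take $f=\operatorname{sign}(x_1)\sqrt{|x_1|/2}$, which has $[f]=1$. By (10), letting $\lambda\to\infty$ amounts to keeping $\lambda=1$ and enlarging the box. Apply (15) and (16) with $Q$ equal to the whole box, so that $\mathcal H^{d-1}(S_{z_Q})=|Q'|$. The lower bound converges to
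$$\tfrac12\Big(2\int_0^\infty\sqrt{x/2}\,e^{-x}dx\Big)^2=\frac\pi4.\qquad\square$$

### B.4 Proof of Theorem 3

The restriction on the dimension enters only through the following lemma.

**Lemma 4.** *If $f$ is 1-Lipschitz on $\mathbb R^2$ and $u$ is given by (11), then $(u-f)^2\le8(1-|\nabla u|)$ everywhere.*

*Proof.* **Step 1: a Gaussian inequality.** Let $\zeta$ be Lipschitz on $\mathbb R^2$ and nonincreasing in $x_1$, with $\zeta(0)=0$. We claim that
$$|\mathbb E\zeta(Z)|^2\le(3\log2)\,\mathbb E|\nabla\zeta(Z)|^2.\tag{20}$$

Let $\varrho(t)=\operatorname{sign}(t)\,e^{t^2/2}\int_{|t|}^\infty e^{-s^2/2}ds$, the signed Mills ratio. For a Lipschitz or polynomial function $y$, Fubini's theorem gives
$$\mathbb Ey(Z_1)-y(0)=\mathbb E[\varrho(Z_1)\,y'(Z_1)].$$
Apply this to the Hermite polynomials $He_k$, which satisfy $He_k'=k\,He_{k-1}$. Parseval's identity yields
$$\mathbb E\varrho(Z_1)^2=\sum_{k\ge1}\frac{He_k(0)^2}{k\cdot k!}=\sum_{j\ge1}\binom{2j}j\frac{4^{-j}}{2j}=\log2.$$

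Since $\zeta(|Z_1|,0)\le0$,
$$\begin{aligned}\mathbb E\zeta(Z)&\le\mathbb E\big[\zeta(Z)-\zeta(|Z_1|,Z_2)\big]+\mathbb E\big[\zeta(|Z_1|,Z_2)-\zeta(|Z_1|,0)\big]\\&=\mathbb E\big[-|\varrho(Z_1)|\,\partial_1\zeta(Z)+2\cdot1_{\{Z_1>0\}}\,\varrho(Z_2)\,\partial_2\zeta(Z)\big].\end{aligned}$$
The two coefficients have second moments $\log2$ and $2\log2$, so Cauchy–Schwarz gives the required upper bound. Applying it also to $-\zeta(-x)$ proves (20).

**Step 2: averaging over time.** It suffices to work at the origin, with $\nabla u(0)=qe_1$ and $q\ge0$. Put $\zeta=f-f(0)-x_1$. Then $\partial_1\zeta\le0$ and $|\nabla\zeta|^2\le-2\partial_1\zeta$. Define
$$m(t)=\mathbb E\zeta(\sqrt{2t}Z),\qquad J(t)=\big(\mathbb E|\nabla\zeta(\sqrt{2t}Z)|^2\big)^{1/2}.$$
By (11),
$$a(0)=\int_0^\infty e^{-t}m(t)\,dt,\qquad\int_0^\infty e^{-t}J(t)^2dt\le2(1-q).$$

Rescaling (20) gives $|m(t)|\le A\sqrt t\,J(t)$ with $A=\sqrt{6\log2}$. Also $m'(t)=\mathbb E[Z\cdot\nabla\zeta(\sqrt{2t}Z)]/\sqrt{2t}$, so $|m'(t)|\le J(t)/\sqrt t$. Integration by parts gives
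$$a(0)=\int_0^\infty\big[2e^{-2t}m(t)+(e^{-t}-e^{-2t})\,m'(t)\big]dt.$$
By Cauchy–Schwarz,
$$a(0)^2\le2(1-q)\int_0^\infty e^{-t}\Big(2A\sqrt t\,e^{-t}+\frac{1-e^{-t}}{\sqrt t}\Big)^2dt.$$
The integral equals $\frac49A^2+\frac23A+\log\frac43<4$. □

*Proof of Theorem 3.* (i) First let $\operatorname{Lip}(f)\le1$. Lemma 4 applies to the reflected extension of $f$, after adding a dummy variable if $d=1$. With $q=|\nabla u|\in[0,1]$, it gives
$$q^2(4+a^2)\le4q^2(3-2q)\le4.$$
By Proposition 1 and homogeneity, $\nu^*(f,1)\le2\operatorname{Lip}(f)^2$ for every Lipschitz $f$.

For a general $\omega$, choose a supporting line $\omega(s)\le h+gs$ with $h,g\ge0$ and $h+2g=\omega(2)$. The function $f_0=h/2+\inf_y\{f(y)+g|\cdot-y|\}$ is $g$-Lipschitz, and $\|f-f_0\|_\infty\le h/2$. Theorem 1 gives
$$\sqrt{\nu^*(f,1)}\le\sqrt2\,(g+h/2)=\omega(2)/\sqrt2.$$
Rescaling proves (7).

(ii) By (i), only the lower bound on $\nu_{\rm MS}$ is needed. We prove it in every dimension. Let $f$ be differentiable at $x_0\in\mathcal X$, and choose coordinates so that $\nabla f(x_0)=qe_1$ with $q\ge0$. By (10), $\sqrt\lambda\,\nu_{\rm MS}(f,\lambda)=\nu_{\rm MS}(f_\lambda,1)$, where
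$$f_\lambda(x)=\sqrt\lambda\,\big(f(x_0+x/\sqrt\lambda)-f(x_0)\big).$$
These functions are uniformly Lipschitz and converge pointwise to $qx_1$. By (11), the corresponding residuals and gradients satisfy $a\to0$ and $\nabla u\to qe_1$, pointwise and boundedly.

Use (15) with $z=\operatorname{sign}(x_1)e^{-|x_1|}\chi(x/T)$, where $0\le\chi\le1$ is smooth and compactly supported. Write $\chi_0$ for its restriction to $\{x_1=0\}$. Letting $\lambda\to\infty$ and then $T\to\infty$ gives
$$\liminf_{\lambda\to\infty}\sqrt\lambda\,\nu_{\rm MS}(f,\lambda)\ge\frac{\big(2q\int\chi_0\big)^2}{2\int\chi_0^2\cdot\mathcal H^{d-1}(\chi_0>0)}.$$
Let $\chi_0$ increase to the indicator of an open ball, so that the right side tends to $2q^2$. Finally, take the supremum over $x_0$.

(iii) Use (15) and (16) on the whole rescaled box. In rescaled units,
$$\nu_{\rm MS}\ge\frac{\big(h\tanh T+2g(1-\operatorname{sech}T)\big)^2}{2\tanh T}\ge\tfrac12(h+2g)^2(1-\operatorname{sech}T)^2.$$
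Here $T\to\infty$ as $\lambda\to\infty$, independently of $h$ and $g$. □

### B.5 Proof of Theorem 4

If $\operatorname{Lip}(f)\le1$, then (11) gives $a^2\le\mathbb E|W|^2=2d$. Proposition 1 yields $\kappa_d\le\sqrt{1+d/2}$. The proof of Theorem 3(ii) gives $\kappa_d\ge1$.

**A linear function.** Translate the cube to $(0,T)^d$ and take $f=d^{-1/2}\sum_ix_i$. Its residual is
$$a=\frac1{\sqrt d}\sum_i\frac{\sinh(T/2-x_i)}{\cosh(T/2)}\ \longrightarrow\ \frac1{\sqrt d}\sum_ie^{-x_i}\qquad(T\to\infty).$$
Let $z$ be the indicator of the simplex $\Sigma=\{x_i>0,\ \sum_ix_i<d\}$. For $T>d$, we have $\|z\|^2=|\Sigma|$ and $\mathcal H^{d-1}(S_z)=\sqrt d\,|\Sigma|$.

Each coordinate has mean $d/(d+1)<1$ over $\Sigma$. Jensen's inequality therefore gives $\lim_T\Lambda(z)\ge\sqrt d\,|\Sigma|/e$. By (15), $\liminf_T\nu_{\rm MS}\ge\sqrt d/e^2$.

**The cone.** Take $f=|x|$ on $(-T,T)^d$. As $T\to\infty$, $a$ and $\nabla u$ converge pointwise and boundedly to their counterparts on $\mathbb R^d$. We may therefore evaluate (15) on $\mathbb R^d$, provided that $z$ and $\nabla z$ decay exponentially.

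Write $k=d/2$, let $I_k$ and $K_k$ be the modified Bessel functions, and fix $\rho>0$. With $r=|x|$, set
$$z=\Big(\frac r\rho\Big)^{1-k}\frac{I_{k-1}(r)}{I_k(\rho)}\quad(r<\rho),\qquad z=-\Big(\frac r\rho\Big)^{1-k}\frac{K_{k-1}(r)}{K_k(\rho)}\quad(r>\rho).$$
Then $\Delta z=z$ off the sphere $\{r=\rho\}$, and $\partial_rz=1$ on both sides of it. By the Wronskian identity, the inner trace exceeds the outer trace by $j=1/(\rho I_k(\rho)K_k(\rho))$.

If $A$ is the area of the sphere, integration by parts gives $\|z\|^2=Aj$ and $\Lambda(z)=Aj\,u'(\rho)$, where $u'$ is the radial derivative. Hence
$$\kappa_d\ge\tfrac12\liminf_{T\to\infty}\nu_{\rm MS}\ge\frac{u'(\rho)^2}{2\rho I_k(\rho)K_k(\rho)}.\tag{21}$$

We expand both sides of this fraction for large $\rho$. We have $u'(\rho)=\mathbb EH(\rho e_1+W)$ with $H(x)=x_1/|x|$. The variable $W$ has exponential tails, and $\mathbb EP(W)=\sum_{i\ge0}\Delta^iP(0)$ for every polynomial $P$. Expand $H$ to fifth order around $\rho e_1$ and use $\Delta(x_1r^\gamma)=\gamma(\gamma+d)x_1r^{\gamma-2}$. This gives
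$$u'(\rho)=1-\frac{d-1}{\rho^2}+\frac{3(d-1)(d-3)}{\rho^4}+O(\rho^{-6}).$$
By Olver et al. (2010, eq. 10.40.6),
$$2\rho I_k(\rho)K_k(\rho)=1-\frac{d^2-1}{8\rho^2}+\frac{3(d^2-1)(d^2-9)}{128\rho^4}+O(\rho^{-6}).$$
The numerator in (21) minus the denominator is thus
$$\frac{(d-1)(d-15)}{8\rho^2}+O(\rho^{-4}),$$
which is positive for large $\rho$ if $d\ge16$. If $d=15$, the difference is $(1204-1134)\rho^{-4}+O(\rho^{-6})$, which is again positive for large $\rho$. □

### B.6 Proof of Corollary 1

By a union bound, with probability at least $1-\alpha$ every cell mean of the errors is at most $\sigma\sqrt{2\log(2N^d/\alpha)/m}$ in absolute value. We work on this event, which does not depend on $(\lambda,\nu)$.

(i) Here $\|\hat f-f\|_\infty\le\delta$. Theorem 1 and the definition of $\kappa_d$ give
$$\sqrt{\nu^*(\hat f,\lambda)}\le\sqrt2\,\lambda^{1/4}\delta+\sqrt{2\kappa_d}\,g\lambda^{-1/4}<\sqrt\nu.$$
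Now apply Theorem 1(ii).

(ii) In this paragraph, positive constants depend only on $d$. Rescale and rotate so that $Q=(-1,1)^d$, and use $z_Q$ from (16). Then $\int z_Q=0$, $|z_Q|\le1$ and $|\int1_Az_Q|=2^{d-1}\tanh1$.

On $Q$, the binned version of $f_0$ plus noise is within $\delta+g\sqrt{d/\lambda}$ of a constant. By (8), this is at most $C'\sqrt\nu\,\lambda^{-1/4}$. The binned version of $1_A$ equals $1_A$ on $Q$, except in cells that meet a face or the middle plane of $Q$. After rescaling, these cells cover a part of $Q$ of volume at most $C'\sqrt\lambda/N$. Therefore
$$\Big|\int\hat fz_Q\Big|\ge\Big(2^{d-1}\tanh1-\frac{C'\sqrt\lambda}N\Big)|h|-C''\sqrt\nu\,\lambda^{-1/4}\ge\frac{|h|}2$$
when $C_d$ is large enough. Both $\|z_Q\|$ and $\mathcal H^{d-1}(S_{z_Q})$ are bounded by constants. By (10), (15) and (16), $\nu_{\rm MS}(\hat f,\lambda)\ge c'\sqrt\lambda\,h^2$, which exceeds $\nu$ after enlarging $C_d$ if necessary. □
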